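# A Short Proof of the Lattice Criteria for Multidimensional Shape Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Gupta et al. (2020) showed that a multilinearly interpolated look-up table is unimodal about its center exactly when its parameters satisfy an explicit list of linear inequalities. We give a short, self-contained proof that needs no computation with interpolation weights. It rests on one observation: the radial derivative of a polynomial that is affine in each variable is again affine in each variable. The proof applies to any prescribed minimizer in the domain and any grid with at least two vertices per feature. The same method gives the exact criteria for dominance, complements, and strong unimodality of a single such table.

## 1. Introduction

A modeler often knows how a prediction should behave before seeing any data. Suppose a model predicts the defect rate of a bakery from oven temperature and baking time. Whatever the other inputs are, the rate should never improve as one moves in a straight line away from the ideal settings. This is the shape constraint called *unimodality*. It consists of infinitely many inequalities, and to check or enforce it one wants finitely many.

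Interpolated look-up tables, or *lattices*, allow such a reduction. Gupta et al. (2016) carried it out for monotonicity, and Cotter et al. (2019) for two kinds of complements on single-cell lattices. Gupta et al. (2020) gave linear inequalities for a wider family of multi-input constraints. Their paper labels no result a theorem. We take its main theorem to be its exact characterization of constrained lattices (Propositions 2, 10, 21, 27 and 29 there), whose hardest case is the unimodality criterion, Proposition 27.

Their proof of that criterion first expresses each partial derivative in terms of the interpolation weights, by pairing the corners of a cell. It substitutes this formula into the radial derivative, splits the resulting double sum, pairs the corners a second time, proves an identity between weights, and recombines the sums. Zhao et al. (2022, Lemma 1) give the same criterion for maximizers, and also derive it from a formula for the partial derivatives. We know of no other proof.

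We show that the whole calculation can be omitted. We keep the plan of Gupta et al. (2020), which is to test the radial derivative one cell at a time. Their calculation serves to show that this derivative interpolates its own corner values, and that is already evident from its degree in each variable. The complete proof consists of Lemma 1 and Proposition 1 in the Appendix. The remaining lattice criteria follow it there.

## 2. Multi-Affine Polynomial Properties

A polynomial is *multi-affine* if it has degree at most one in each variable. We use three familiar properties of such a polynomial $p$, and claim none of them as new.

**Corners Decide the Sign:** On an axis-parallel box, $p$ is nonnegative if it is nonnegative at the corners. This is standard in optimization and control (see, e.g., Rikun (1997); Belta & Habets (2006)). Lemma 1 gives the proof.

**Derivatives Are Edge Slopes:** Since $p$ is affine along each edge of the box, a partial derivative at a corner equals the slope of the corresponding edge.

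**Room for One Factor:** The partial derivative $\partial_d p$ does not involve the $d$th variable. It therefore stays multi-affine when multiplied by an affine function of that variable. This is a form of Euler's identity: $\sum_d x[d]\,\partial_d$ multiplies each monomial by its degree. The same operator serves as the Laplacian in the analysis of Boolean functions (O'Donnell, 2014, Chapter 2).

## 3. Notation and Preliminaries

Write $[n]=\{1,\dots,n\}$, let $x[d]$ be the $d$th coordinate of $x\in\mathbb R^D$, and let $e_d$ be the $d$th standard basis vector. *Increasing* and *decreasing* are always meant weakly.

**Grid:** Fix integers $V[1],\dots,V[D]\ge2$. The grid and the domain are

$$M=\prod_{d=1}^D\{0,\dots,V[d]-1\},\qquad B=\prod_{d=1}^D\,[0,V[d]-1].$$

A *cell* is a closed unit cube $u+[0,1]^D\subseteq B$ with $u\in M$. The assumption $V[d]\ge2$ only says that cells exist. The maps $L_d$ and $U_d$ set the $d$th coordinate to $0$ and to $V[d]-1$, respectively.

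**Lattice:** A *lattice function* is a function $f:B\to\mathbb R$ that agrees on each cell $C$ with a multi-affine polynomial $p_C$. Its *parameters* are $\theta_v=f(v)$ for $v\in M$. Multilinear interpolation of any table $\{\theta_v\}$ gives such a function, namely

$$f(x)=\sum_{v\in M}\theta_v\prod_{d=1}^D\max\{0,\,1-|x[d]-v[d]|\},$$

because on a cell each factor is an affine function of its own variable. This is the model of Gupta et al. (2020). We will not need the formula again.

**Direction:** For $w\in\mathbb R^D$, we call $f$ *increasing along* $w$ if $f(x+tw)\ge f(x)$ whenever $t\ge0$ and both points lie in $B$. *Increasing in* $d$ means increasing along $e_d$. Since $f$ need not be differentiable between cells, we state all constraints with differences.

**Square:** For distinct features $a,b$, an *$a$–$b$ square* consists of four grid points $v+ie_a+je_b$ with $i,j\in\{0,1\}$. We abbreviate their parameters as $\theta_{ij}$.

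## 4. Dominance Shape Constraints

Gupta et al. (2020) introduced two ways to say that feature $a$ matters more than feature $b$.

**Monotonic Dominance:** $f$ is increasing in $b$ and along $e_a-e_b$. For smooth functions this reads $\partial_af\ge\partial_bf\ge0$.

**Range Dominance:** $f$ is increasing in $a$ and in $b$, and $f\circ U_a-f\circ L_a\ge f\circ U_b-f\circ L_b$ on $B$.

Table 1 gives the equivalent conditions on the parameters.

| Constraint | Condition on every edge, vertex, or $a$–$b$ square concerned |
|---|---|
| Increasing in $d$ | $(\mathrm I_d)$: $\theta_v\le\theta_{v+e_d}$ |
| Monotonic dominance | $(\mathrm I_b)$ and $\theta_{01}\le\frac12(\theta_{00}+\theta_{11})\le\theta_{10}$ |
| Range dominance | $(\mathrm I_a)$, $(\mathrm I_b)$ and $\theta_{U_a(v)}-\theta_{L_a(v)}\ge\theta_{U_b(v)}-\theta_{L_b(v)}$ |
| Edgeworth | $\theta_{11}-\theta_{10}-\theta_{01}+\theta_{00}\ge0$ |
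| Trapezoid | $(\mathrm I_a)$, $\theta_{L_a(v)}\ge\theta_{L_a(v)+e_b}$ and $\theta_{U_a(v)}\le\theta_{U_a(v)+e_b}$ |
| Joint monotonicity | $\theta_{00}\le\frac12(\theta_{10}+\theta_{01})\le\theta_{11}$ |

*Table 1. Necessary and sufficient conditions for a lattice function. All are proved in the Appendix.*

## 5. Complements and Diminisher Shape Constraints

The first two notions below come from Cotter et al. (2019), and the third from Gupta et al. (2020).

**Edgeworth:** For $\alpha,\beta\ge0$, whenever all four points lie in $B$,

$$f(x+\alpha e_a+\beta e_b)-f(x+\alpha e_a)-f(x+\beta e_b)+f(x)\ge0.\tag{1}$$

**Trapezoid:** $f$ is increasing in $a$, $f\circ L_a$ is decreasing in $b$, and $f\circ U_a$ is increasing in $b$.

**Joint Monotonicity:** $f$ is increasing along $e_a+e_b$.

Their criteria are also in Table 1. The diminisher constraint *reverse Edgeworth* is the Edgeworth constraint on $-f$, so its criterion is the reversed inequality. Table 6 of Gupta et al. (2020) prints that reversed inequality under Edgeworth, evidently a misprint, as $f(x)=x[a]x[b]$ shows.

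## 6. Unimodality Shape Constraints

Fix $s\in[D]$ and a point $o\in\prod_{d=1}^s[0,V[d]-1]$. For $x\in B$ and $t\in[0,1]$, define $r_x(t)\in B$ by

$$r_x(t)[d]=\begin{cases}o[d]+t\,(x[d]-o[d]),&d\le s,\\ x[d],&d>s.\end{cases}$$

**Unimodal:** $f$ is *unimodal in features $1,\dots,s$ with minimizer $o$* if $t\mapsto f(r_x(t))$ is increasing for every $x\in B$. That is, however the last $D-s$ features are fixed, $f$ is increasing on every ray from $o$. Other sets of features are handled by relabeling.

**Strongly Unimodal:** For each $d\in[s]$, $f$ is unimodal in the single feature $d$ with minimizer $o[d]$. For smooth functions this reads $(x[d]-o[d])\,\partial_df(x)\ge0$.

The unimodality criterion can be described as follows. At a grid point $v$, choose one incident edge in each direction $d\le s$, and weight its slope by $v[d]-o[d]$. The lattice is unimodal with minimizer $o$ exactly when every such weighted sum is nonnegative. Proposition 27 of Gupta et al. (2020) is the case where $V[1],\dots,V[s]$ are odd and $o[d]=(V[d]-1)/2$. Our proof uses neither assumption.

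## 7. Conclusions

Each constraint above asks that certain polynomials be nonnegative on each cell. These polynomials are multi-affine, so it suffices to evaluate them at the corners, where their values are linear in the parameters. This gives the exact criteria for a single lattice with multilinear interpolation. We have not revisited the separate results of Gupta et al. (2020) on additive models, calibrators, compositions, and ensembles.

## 8. Appendix: Proofs

Throughout, $f$ is a lattice function as in Section 3, with cell polynomials $p_C$ and parameters $\theta_v$.

### 8.1. Tools

**Lemma 1.** *A multi-affine polynomial $q$ is nonnegative on a cell if and only if it is nonnegative at the corners of that cell.*

*Proof.* Start at any point of the cell. Since $q$ is affine in each coordinate, we can move the coordinates one at a time to an endpoint of their range without increasing $q$. We end at a corner. ∎

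### 8.2. Unimodality Results

**Proposition 1 (main result).** *Let $s\in[D]$ and $o\in\prod_{d=1}^s[0,V[d]-1]$. Then $f$ is unimodal in features $1,\dots,s$ with minimizer $o$ if and only if*

$$\sum_{d=1}^s(v[d]-o[d])\,\bigl(\theta_{v+\delta_de_d}-\theta_{v-(1-\delta_d)e_d}\bigr)\ge0\tag{2}$$

*for all $v\in M$ and $\delta\in\{0,1\}^s$ for which every subscript of $\theta$ in (2) lies in $M$.*

*Proof.* For each cell $C$, put

$$q_C(x)=\sum_{d=1}^s(x[d]-o[d])\,\partial_dp_C(x).$$

Since $\partial_dp_C$ is multi-affine and does not involve $x[d]$, the polynomial $q_C$ is multi-affine. At a corner $v$ of $C$, the derivative $\partial_dp_C(v)$ is the slope of the edge of $C$ at $v$ in direction $d$. So $q_C(v)$ is the sum in (2), with $\delta_d=1$ if $v$ is the lower end of that edge and $\delta_d=0$ otherwise. Every sum in (2) arises this way, because grid edges at $v$ in distinct directions lie in a common cell. By Lemma 1, the inequalities (2) are therefore equivalent to

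$$q_C\ge0\ \text{ on } C,\ \text{ for every cell } C.\tag{3}$$

To see that (3) is unimodality, note that the chain rule gives

$$t\,\frac{\mathrm d}{\mathrm dt}\,p_C(r_x(t))=q_C(r_x(t)).\tag{4}$$

If (3) holds, cut the segment $r_x$ into finitely many closed pieces, each lying in a cell. By (4), $f(r_x(t))$ is increasing on each piece, and hence on $[0,1]$. Conversely, if $f$ is unimodal with minimizer $o$, then (4) at $t=1$ gives $q_C(x)\ge0$ for $x$ in the interior of $C$, since $f=p_C$ near such $x$. Continuity of $q_C$ then gives (3). ∎

Because cells are closed, the proof also covers rays that run along cell boundaries.

**Corollary 1.** *Suppose also that $o$ has integer coordinates. Then $f$ is strongly unimodal in features $1,\dots,s$ with minimizer $o$ if and only if, for all $d\in[s]$ and $v,v+e_d\in M$,*

$$\theta_v\le\theta_{v+e_d}\ \text{ when } v[d]\ge o[d],\qquad \theta_v\ge\theta_{v+e_d}\ \text{ when } v[d]<o[d].$$

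*Proof.* Apply Proposition 1 to the single feature $d$. It requires $\theta_{v+e_d}-\theta_v$ to have a nonnegative product with each of the consecutive integers $v[d]-o[d]$ and $v[d]+1-o[d]$. These are not both zero. They are both nonnegative if $v[d]\ge o[d]$, and both nonpositive otherwise. ∎

### 8.3. Monotonic Dominance and Joint Monotonicity Results

**Proposition 2.** *Let $w\in\mathbb R^D$. Then $f$ is increasing along $w$ if and only if $\sum_dw[d]\,\partial_dp_C(v)\ge0$ for every cell $C$ and every corner $v$ of $C$.*

*Proof.* The polynomial $g_C=\sum_dw[d]\,\partial_dp_C$ is multi-affine, so by Lemma 1 the condition says that $g_C\ge0$ on $C$ for every $C$. Also, $\frac{\mathrm d}{\mathrm dt}p_C(x+tw)=g_C(x+tw)$. Cutting a segment into pieces that each lie in a cell gives sufficiency. Differentiating at interior points of $C$ and using continuity of $g_C$ gives necessity. ∎

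**Corollary 2.** *The conditions in Table 1 for being increasing in $d$, for monotonic dominance, and for joint monotonicity are necessary and sufficient.*

*Proof.* Taking $w=e_d$ gives $(\mathrm I_d)$. For $w=e_a\pm e_b$, the quantity in Proposition 2 at corner $ij$ of an $a$–$b$ square of $C$ is

$$(\theta_{1j}-\theta_{0j})\pm(\theta_{i1}-\theta_{i0}).$$

With the minus sign, corners $01$ and $10$ give $\theta_{00}+\theta_{11}-2\theta_{01}$ and $2\theta_{10}-\theta_{00}-\theta_{11}$. With the plus sign, corners $00$ and $11$ give $\theta_{10}+\theta_{01}-2\theta_{00}$ and $2\theta_{11}-\theta_{10}-\theta_{01}$. In both cases each remaining corner gives the average of the two listed values, and so adds no condition. Every $a$–$b$ square lies in some cell, so these are the conditions in Table 1. ∎

### 8.4. Range Dominance and Trapezoid Results

**Proposition 3.** *The conditions in Table 1 for range dominance and for the trapezoid constraint are necessary and sufficient.*

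*Proof.* The map $U_d$ sends each cell into a single cell, and fixing a variable keeps a polynomial multi-affine. Hence $f\circ U_d$ is a lattice function with parameters $\theta_{U_d(v)}$, and likewise for $L_d$. All the monotonicity requirements in the two definitions are therefore covered by Corollary 2. The one remaining requirement is

$$f\circ U_a-f\circ L_a-f\circ U_b+f\circ L_b\ge0.$$

The left side is a lattice function, so by Lemma 1 this holds on $B$ if and only if it holds on $M$. ∎

### 8.5. Edgeworth Results

On a single cell, the next argument is the standard one for multilinear extensions of submodular functions, with the sign reversed (see Calinescu et al. (2011)).

**Proposition 4.** *The function $f$ is Edgeworth in $a,b$ if and only if $\theta_{11}-\theta_{10}-\theta_{01}+\theta_{00}\ge0$ on every $a$–$b$ square.*

*Proof.* For necessity, take $x\in M$ and $\alpha=\beta=1$ in (1). For sufficiency, note that the left side of (1) is additive when its rectangle is cut along grid lines. We may therefore assume that the rectangle lies in a cell $C$. The left side then equals $\alpha\beta\,\partial_a\partial_bp_C(x)$. The polynomial $\partial_a\partial_bp_C$ is multi-affine, and its corner values are the numbers $\theta_{11}-\theta_{10}-\theta_{01}+\theta_{00}$ for the $a$–$b$ squares of $C$. By Lemma 1 it is nonnegative on $C$. ∎
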